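# An almost polynomial backtrack algorithm for listing all vertices of a polytope with small integer slacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vertex enumeration for a polytope given by $m$ linear inequalities whose slacks, at every vertex, are integers between $0$ and $k$. For $k=2$ this includes, after scaling, all half-integral polytopes of the form $\{x\in[0,1]^n : Ax=b\}$. No assumption is made on degeneracy or on the coefficients. We give a deterministic backtrack algorithm which lists the $N$ vertices in time $N^{O(k^2\log(k\log m))}$ times a polynomial in the input size, and in space polynomial in the input size alone. For fixed $k$ the exponent is $O(\log\log m)$. Backtracking in a prescribed order can need an exponent of order $\log m$, and the restricted vertex problem of Fukuda, Liebling and Margot is NP-complete already for $k=2$. More generally, the same bounds hold for listing the integer points of any polytope $\{x\ge 0: Ax=b\}\subseteq[0,k]^m$ with $N$ vertices, integral or not.

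## 1 Introduction

A polytope given by linear inequalities may have very few vertices or exponentially many. An algorithm for listing them is therefore judged by its running time in terms of both the input size and the number $N$ of vertices, and by the space it needs. Time polynomial in these two quantities is achievable for nondegenerate systems [1, 6], for network polyhedra [17] and for systems of bounded branch-width [18]. For unbounded polyhedra in general it is not, unless P = NP [13].

Fukuda, Liebling and Margot [9] analyzed the backtrack method which decides, one inequality after another, whether it is to be tight or slack. The method is efficient whenever one can test if a partial decision extends to a vertex. They showed that this test, the *restricted vertex problem*, is NP-complete in general, and proposed looking for classes of polytopes on which backtracking still succeeds. Bussieck and Lübbecke [5] showed that the 0/1-polytopes form such a class, and faster algorithms for it are now known [8, 14]. These methods depend on the fact that fixing a coordinate at 0 or 1 gives a face. With a third value this is lost: the hyperplane $x_i=1/2$ cuts through the polytope, and the cut need not contain any vertex. This raises the following question.

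> How efficient can backtracking be when each slack takes a bounded number of integer values, rather than two?

We show that it can be almost polynomial. Using the slacks as variables, write the polytope as $P=\{x\in\mathbb R^m: Ax=b,\ x\ge0\}$, with $m\ge4$.

**Theorem 1.1** *There is a deterministic algorithm with the following property. Given a rational system of size $L$ defining a nonempty polytope $P=\{x\in\mathbb R^m: Ax=b,\ x\geq 0\}\subseteq[0,k]^m$ with $N$ vertices, where $k$ is a positive integer, it lists the integer points of $P$ without duplication in time*
$$L^{O(1)}\cdot N^{O(k^2\log(k\log m))}$$
*and space $L^{O(1)}$. In particular, if all vertices of $P$ are integral, they can be listed within these bounds.*

The closest earlier result that we know is a counting theorem of Bhargava, Saraf and Volkovich [4]: the convex hull of $N$ points of $\{0,\dots,k\}^m$ contains at most $N^{O(k^2\log m)}$ integer points. Applied to the coordinate projections of $P$, it gives a quasi-polynomial bound for backtracking in any prescribed order. The factor $\log m$ in this count is necessary, as the Hadamard simplex shows (see Saraf and Varadarajan [19]). It is also necessary for such backtracking, even within our class (Section 5). Theorem 1.1 makes the exponent exponentially smaller for fixed $k$.

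The gain comes from the choice of branching variables. A linear program selects a block of variables whose sum is small on the whole remaining region. We prove that, as a result, *every branch of the search tree assigns a nonzero value to only $O(k^2\log^3m\,\log N)$ variables*, whatever the dimension. A short sample of vertices then identifies the branch, because it reproduces all the zero values for free.

The existence of such blocks rests on an inequality of Figiel–Lindenstrauss–Milman type [7]. Barvinok [2] used related inequalities to bound vertex numbers from below. We need a version which is linear, rather than quadratic, in the asymmetry of the polytope. The sampling step is Maurey's method [16], as in [4].

Section 3 proves the geometric inequality. Section 4 gives the algorithm, its analysis and some classes to which it applies. Section 5 shows that neither exact pruning nor a prescribed order can replace the branching rule.

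## 2 Basic Terminology

Let $A$ and $b$ be a rational matrix and vector of total encoding size $L$, and let
$$P=\{x\in\mathbb R^m: Ax=b,\ x\ge0\}.$$
We assume that $P$ is nonempty and bounded, and call it a polytope in *standard form*. Its number of vertices is denoted by $N$. For a positive integer $k$, we call $P$ *$k$-bounded* if $P\subseteq[0,k]^m$. It is *integral* if its vertices are integer vectors. Every face of $P$ is obtained by setting some variables to zero, and so is again in standard form. Throughout,
$$\lambda=1+\ln m .$$

If a nonempty polytope is given as $\{z: Cz\le f\}$ with $m$ inequalities, the slack map $z\mapsto f-Cz$ is an affine bijection onto a polytope in standard form. The equations of the image can be computed in polynomial time. The image is integral and $k$-bounded exactly when all slacks at all vertices lie in $\{0,\dots,k\}$.

A *slice* of $P$ is a nonempty set $\Sigma$ obtained from $P$ by assigning integer values to some of the variables. A slice need not be a face. A variable is *constant* on $\Sigma$ if it takes a single value there, and *free* on $\Sigma$ otherwise. Every free variable is positive on the relative interior of $\Sigma$. The range of each variable on $\Sigma$ and the affine hull of $\Sigma$ can be computed in polynomial time by linear programming [20].

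Following [9], an enumeration algorithm is *compact* if its space is bounded by a polynomial in $L$.

We use two standard estimates.

* The maximum of $n$ centered Gaussian variables, each of standard deviation at most $\sigma$, has expectation at most $\sigma\sqrt{2\ln n}$. Independence is not required.
* The average of $t$ independent copies of a random variable with values in $[0,k]$ differs from its expectation by $1/2$ or more with probability at most $2\exp(-t/(2k^2))$ (Hoeffding [11]).

## 3 Deep points in a polytope with few vertices

In this section we show that a $k$-bounded polytope with large dimension and few vertices has no point at which all variables are large. Integrality plays no role.

We first place the polytope between two concentric balls, by a determinant maximization in the manner of John [12]. Belloni and Freund [3] obtained a ratio of the same form in terms of the symmetry about the center of the Löwner–John ellipsoid. We need it in terms of an arbitrary deep point, and we allow the center to move.

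**Lemma 3.1** *Let $F\subseteq\mathbb R^m$ be a $k$-bounded polytope in standard form, of dimension $d\ge1$. Suppose that $F$ contains a point $z$ with $z_i\ge c>0$ for all $i$. Then there are a positive point $a\in F$ and an $m\times d$ matrix $B$ of rank $d$, with rows $\beta_1,\dots,\beta_m$, such that $\operatorname{aff}F=\{a+B\xi:\xi\in\mathbb R^d\}$ and*
$$\|\beta_i\|\le a_i\sqrt{d/c}\quad\text{for all } i, \tag{3.1}$$
$$\|\xi\|\le\sqrt{2k}\quad\text{whenever } a+B\xi\in F. \tag{3.2}$$

**Proof.** Let the columns of $B$ be a basis of the linear space parallel to $\operatorname{aff}F$. Put
$$W=\{w\in\mathbb R^m: w\ge0,\ w\cdot x\le1\text{ for all }x\in F\},\qquad M(w)=\sum_i w_i\beta_i\beta_i^T .$$
The set $W$ is convex and contains a positive vector. It is compact, since $w_i\le1/c$ on $W$. Choose $w\in W$ maximizing $\det M(w)$. The maximum is positive. A change of basis multiplies all these determinants by the same positive number, so we may assume that $M(w)$ is the identity matrix.

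For $w'\in W$, the derivative of $\ln\det M$ at $w$ in the direction $w'-w$ equals $\operatorname{tr}M(w')-d$, and it cannot be positive. With $\sigma_i=\|\beta_i\|^2/d$, this reads
$$w'\cdot\sigma\le1\qquad\text{for all } w'\in W. \tag{3.3}$$

We claim that $\sigma\le p$ for some $p\in F$. Otherwise $\sigma$ lies outside the closed convex set $F-\mathbb R^m_{\ge0}$. A separating vector $w'$ is then nonnegative and nonzero, and satisfies $w'\cdot\sigma>\max_{x\in F}w'\cdot x$. This maximum is at least $w'\cdot z>0$. Scaling it to $1$ contradicts (3.3).

Let $a=(z+p)/2$. This is a positive point of $F$, and
$$a_i\ge\sqrt{z_ip_i}\ge\sqrt{c\,\sigma_i}=\|\beta_i\|\sqrt{c/d},$$
which is (3.1). If $x=a+B\xi\in F$, then $(x_i-a_i)^2\le k(x_i+a_i)$ for all $i$. Hence
$$\|\xi\|^2=\xi^TM(w)\,\xi=\sum_i w_i(x_i-a_i)^2\le k\,(w\cdot x+w\cdot a)\le2k,$$
which is (3.2). ∎

We now apply the Gaussian argument behind the inequality of [7]; see also Milo [15].

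**Theorem 3.2** *Let $F\subseteq\mathbb R^m$ be a $k$-bounded polytope in standard form, of dimension $d\ge1$ and with at most $N$ vertices. If $F$ contains a point all of whose coordinates are at least $c>0$, then*
$$c\,d\le20\,k\ln m\,\ln N .$$

**Proof.** Take $a$ and $B$ from Lemma 3.1. Since $F$ is the set of nonnegative points of its affine hull, it corresponds to the polytope $Q=\{\xi\in\mathbb R^d: a+B\xi\ge0\}$. For $g\in\mathbb R^d$ put
$$\gamma(g)=\max_i\frac{-\beta_i\cdot g}{a_i},\qquad \eta(g)=\max\{\xi\cdot g:\ \xi\text{ a vertex of }Q\}.$$
Let $g\ne0$. Then $\gamma(g)>0$ because $Q$ is bounded, and $g/\gamma(g)\in Q$. Therefore
$$\|g\|^2\le\gamma(g)\,\eta(g).$$

Now let $g$ be a standard Gaussian vector. From $\|g\|\ge\sum_j|g_j|/\sqrt d$ we get $(\mathbb E\|g\|)^2\ge2d/\pi$. The Cauchy–Schwarz inequality, (3.1) and (3.2) give
$$\frac{2d}{\pi}\le\mathbb E\,\gamma(g)\cdot\mathbb E\,\eta(g)\le\sqrt{d/c}\,\sqrt{2\ln m}\cdot\sqrt{2k}\,\sqrt{2\ln N}.$$
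Squaring yields $cd\le2\pi^2k\ln m\ln N$, and $2\pi^2<20$. ∎

The standard simplex has $k=1$ and $c=1/(d+1)$, so the inequality is sharp up to the logarithms. Applying John's theorem to a symmetrization of $F$ would bound only $c^2d$. In the next section that would leave about $\sqrt m$ nonzero values on a branch, and an exponent of order $\log m$.

## 4 Integer point and vertex enumeration for a $k$-bounded polytope

In this section $P$ is a $k$-bounded polytope in standard form with $N\ge2$ vertices. The case $N=1$ is trivial. We do not assume that $P$ is integral.

We first describe how the branching variables are selected. Let $\Sigma$ be a slice of dimension $e\ge1$ on which every constant variable has an integer value. Let $I$ be the set of indices of its free variables. The function Block($\Sigma$) has three steps.

**Step 1.** Solve the linear program
$$c=\max\{\,y:\ x\in\Sigma,\ x_i\ge y\text{ for each } i\in I\,\}. \tag{4.1}$$
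In an optimal dual solution, the multipliers $\mu_i$ of the constraints $x_i\ge y$ satisfy
$$\mu\ge0,\qquad\sum_{i\in I}\mu_i=1,\qquad\sum_{i\in I}\mu_ix_i\le c\quad\text{for all }x\in\Sigma .$$

**Step 2.** Compute points $p^0,\dots,p^e$ which affinely span $\operatorname{aff}\Sigma$. Find a basic optimal solution $w\in\mathbb R^I$ of
$$\max\Big\{\sum_{i\in I}w_i:\ w\ge0,\ \ \sum_{i\in I}w_ip^j_i=\sum_{i\in I}\mu_ip^j_i\ \text{ for } j=0,\dots,e\Big\}. \tag{4.2}$$
The equations say that $\sum w_ix_i=\sum\mu_ix_i$ throughout $\operatorname{aff}\Sigma$. The program is feasible, as $\mu$ is a solution. It is bounded, as one sees by evaluating this identity at a relative interior point of $\Sigma$.

**Step 3.** Sort the weights as $w_{i_1}\ge w_{i_2}\ge\cdots$. Choose $h$ maximizing $h\,w_{i_h}$, and return the list $H=(i_1,\dots,i_h)$.

All choices are made by a fixed deterministic rule. The function runs in polynomial time and needs to know neither $k$ nor $N$.

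**Lemma 4.1** *The list $H=\mathrm{Block}(\Sigma)$, of length $h$, has the following properties.*

*(a) The image of $\Sigma$ under $x\mapsto(x_i)_{i\in H}$ has dimension at least $h/2$. In particular $h\le 2e$, and assigning values to all variables of $H$ lowers the dimension of the slice by at least $h/2$.*

*(b) Every $x\in\Sigma$ satisfies*
$$\sum_{i\in H}x_i\le20\,k^2\lambda^2\ln N\cdot\frac he .$$

**Proof.** We have $\sum_i w_i\ge\sum_i\mu_i=1$. By the choice of $h$, we also have $w_{i_j}\le h\,w_{i_h}/j$ for every $j$. Summing over $j$ gives
$$h\,w_{i_h}\ge1/\lambda. \tag{4.3}$$
In particular $w_i>0$ for all $i\in H$.

(a) Since $w$ is basic, the columns $(p^0_i,\dots,p^e_i)$ with $i\in H$ are linearly independent. Hence the vectors $p^j-p^0$, restricted to $H$, span a space of dimension at least $h-1$. The dimension is also at least $1$, because the variables of $H$ are free. Finally, $\max(1,h-1)\ge h/2$.

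(b) Note that $0<c\le k$. Let $Z$ be the set of variables which vanish identically on $\Sigma$. Let $F$ be the face of $P$ on which these variables vanish, with the coordinates in $Z$ deleted. This is a $k$-bounded polytope in standard form with at most $N$ vertices. It contains $\Sigma$, so its dimension is at least $e$.

Consider an optimal point of (4.1). Its free variables are at least $c$. Its constant variables outside $Z$ are positive integers. Thus all its coordinates outside $Z$ are at least $\min(c,1)\ge c/k$. Theorem 3.2, applied to $F$, gives
$$c\le20\,k^2\lambda\ln N/e .$$
For $x\in\Sigma$ we have
$$w_{i_h}\sum_{i\in H}x_i\le\sum_{i\in I}w_ix_i=\sum_{i\in I}\mu_ix_i\le c.$$
By (4.3) it follows that $\sum_{i\in H}x_i\le c\,h\lambda$, which proves (b). ∎

The slice $\Sigma$ may have far more than $N$ vertices. This is why the proof applies Theorem 3.2 to the face $F$.

The algorithm branches on the variables of a block one at a time, and computes a new block when the old one is used up.

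```
PointEnum(Σ, H)
/* lists all integer points of the slice Σ;
   H is the list of variables left from the current block */
begin
   if H is empty then
   begin
      if some variable has a constant non-integer value on Σ then return;
      if Σ is a single point then output it and return;
      H := Block(Σ);
   end;
   i := the first element of H;
   compute the minimum and the maximum of x_i on Σ;
   for each integer a in this closed range do
      PointEnum(Σ ∩ {x_i = a}, H − i);
end.
```

The calls generated by PointEnum($P,\emptyset$) are the *nodes* of the search tree. Each node is reached by a sequence of *assignments* $x_i=a$. A variable is assigned at most once in this sequence, since a new block consists of free variables. The depth of the tree is therefore at most $m$. A variable which becomes constant without being branched on does not count as assigned.

**Lemma 4.2** *At every node of the search tree, the sum of the assigned values is at most*
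$$s=40\,k^2\lambda^3\ln N.$$
*In particular, at most $s$ of them are nonzero.*

**Proof.** Let $H_1,\dots,H_r$ be the blocks computed at the proper ancestors of the node. Let $H_j$ have length $h_j$, and let it be computed for the slice $\Sigma_j$ of dimension $e_j$. Put $e_{r+1}=0$. By Lemma 4.1(a), we have $h_j\le2(e_j-e_{j+1})$ for $j=1,\dots,r$. Consequently
$$\sum_{j=1}^r\frac{h_j}{e_j}\le2\sum_{j=1}^r\frac{e_j-e_{j+1}}{e_j}\le2\sum_{n=1}^{m}\frac1n\le2\lambda .$$

Take a point $x$ in the slice of the node. It lies in every $\Sigma_j$, it is nonnegative, and it agrees with all the assignments. The sum of the assigned values is thus at most $\sum_j\sum_{i\in H_j}x_i$. By Lemma 4.1(b), this is at most $20k^2\lambda^2\ln N\cdot2\lambda$. ∎

We can now bound the size of the tree. Let $t$ be any integer with
$$t\ \ge\ 2k^2\ln\!\big(80\,k^2\lambda^3\ln(km+1)\big). \tag{4.4}$$
For $m\ge4$ one can take $t=O(k^2\log(k\log m))$.

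**Theorem 4.3** *For a $k$-bounded polytope $P$ in standard form with $N$ vertices, PointEnum($P,\emptyset$) outputs every integer point of $P$ exactly once, and nothing else. Its search tree has at most $(m+1)N^{t+1}$ nodes. The algorithm is compact and uses time polynomial in $L$ per node.*

**Proof.** The children of a node partition the integer points of its slice. A node without children either outputs its single point, which is then integral, or has no integer point. This proves correctness.

Each slice is described by the input and at most $m$ assignments. The assigned values lie between $0$ and the largest coordinate of a vertex, so their size is polynomial in $L$. The work at a node is therefore polynomial in $L$, if each pass of the loop is charged to the child it creates. Only the current branch is stored, so the algorithm is compact.

To count the nodes, we give each of them a short description. Fix a node and a point $x$ of its slice. Write $x$ as a convex combination of vertices of $P$, and regard the coefficients as probabilities. Draw vertices $u^1,\dots,u^t$ independently from this distribution. Define the *prediction*
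$$\hat x_i=\Big\lfloor\frac12+\frac1t\sum_{j=1}^tu^j_i\Big\rfloor .$$
Call an assignment $x_i=a$ of the node an *error* if $\hat x_i\ne a$.

An assignment with $a=0$ is never an error: all vertices are nonnegative, so every vertex of positive probability has $i$th coordinate zero. Any other assignment is an error with probability at most $2\exp(-t/(2k^2))$, by Hoeffding's inequality. By Lemma 4.2 and (4.4), the expected number of errors is at most
$$2s\exp\!\big(-t/(2k^2)\big)\le\frac{\ln N}{\ln(km+1)} .$$
Hence some choice of $u^1,\dots,u^t$ makes at most $q=\lfloor\ln N/\ln(km+1)\rfloor$ errors.

Describe the node by three items: its depth, this tuple of vertices, and the set of pairs $(i,a)$ which are errors. The description determines the node. Indeed, start at the root. The assignments made so far determine the next branching variable $x_i$. Its value is read from the set of errors if $i$ occurs there, and is $\hat x_i$ otherwise. Stop at the given depth.

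There are $m+1$ possible depths and $N^t$ tuples. An error is one of the $km$ pairs $(i,a)$ with $1\le a\le k$, so there are at most $(km+1)^q\le N$ sets of errors. The bound on the number of nodes follows. ∎

A point of $P$ is a vertex exactly when the columns of $A$ in its support are linearly independent. Applying this test to each output completes the proof of Theorem 1.1. No promise of integrality is needed to list the *integral* vertices within the stated bound. The promise only ensures that there are no others.

We record three classes covered by the theorem. A polytope is *half-integral* if all coordinates of its vertices belong to $\{0,\frac12,1\}$.

**Corollary 4.4** *For each of the following classes, with $\rho$, $\Delta$ and $u$ fixed positive integers, there is a compact deterministic algorithm which lists the $N$ vertices in time $L^{O(1)}N^{O(\log\log L)}$.*

*(a) Half-integral polytopes $\{x\in[0,1]^n: Ax=b\}$, with $A$ and $b$ arbitrary rational.*

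*(b) Half-integral polytopes $\{z: Cz\le f\}$, where $C$ is an integer matrix and the absolute values in each row of $C$ sum to at most $\rho$.*

*(c) Polytopes $\{x\in[0,u]^n: Ax=b\}$, where $A$ and $b$ are integral, $A$ has full row rank, and all maximal minors of $A$ have absolute value at most $\Delta$.*

**Proof.** (a) Add the variables $1-x_i$ and multiply all variables by $2$. The result is integral and $2$-bounded.

(b) Use linear programming to discard the inequalities which are nowhere tight. This does not change the polytope. Each remaining inequality is tight at some vertex, so its slack at any vertex is a multiple of $1/2$ and at most $\rho$. Twice the slack map gives an integral $2\rho$-bounded polytope.

(c) By Cramer's rule, the coordinates of the vertices have denominators at most $\Delta$. Add the variables $u-x_i$ and multiply all variables by $\Delta!$. The result is integral and $(u\,\Delta!)$-bounded. ∎

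Theorem 4.3 bounds the total time. It also yields a bound on the time to produce one more vertex, which is useful when $N$ is too large for a complete list.

**Corollary 4.5** *Let $P$ be an integral $k$-bounded polytope in standard form, and let $V$ be a nonempty set of its vertices. In time $L^{O(1)}|V|^{O(k^2\log(k\log m))}$ one can either find a vertex outside $V$ or conclude that there is none.*

**Proof.** We can test whether a nonempty face $F$ has a vertex outside $V$ as follows. Run PointEnum on $F$, and interrupt it if it visits more than $(m+1)|V|^{t+1}$ nodes. If it is interrupted, then $F$ has more than $|V|$ vertices by Theorem 4.3, and the answer is yes. Otherwise compare its vertices with $V$.

First test $P$. If the answer is yes, put $F=P$. For $i=1,\dots,m$, replace $F$ by $F\cap\{x_i=0\}$ whenever the latter has a vertex outside $V$. The final face contains a vertex $v\notin V$. Since $v$ lies in all the earlier faces, the replacement was made for every $i$ with $v_i=0$. Hence the final face is $\{v\}$. ∎

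## 5 Exact pruning, prescribed orders and NP-completeness

The search tree of Section 4 may contain many branches which lead to no vertex. The scheme of [9] avoids such branches by solving the following problem, stated here for the standard form.

RESTRICTED VERTEX OF A POLYTOPE (RVP)

Input: A polytope $P\subseteq\mathbb R^m$ in standard form and two sets $R,S\subseteq\{1,\dots,m\}$.

Question: Has $P$ a vertex which is zero on $R$ and positive on $S$?

We show that the problem stays hard in our smallest new case. As in [9], the reduction is from a Hamiltonicity problem. For a graph $G'$, let $P(G')$ be the set of nonnegative edge weightings in which the weights at each node sum to $2$. By a theorem of Balinski (see [21, Chapter 30]), its vertices correspond to the partitions of the nodes into single edges and odd cycles. The single edges have weight $2$ and the cycle edges have weight $1$. Thus $P(G')$, when nonempty, is integral and $2$-bounded.

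**Theorem 5.1** *RVP is NP-complete in the strong sense for integral $2$-bounded polytopes.*

**Proof.** A vertex is a certificate, so the problem is in NP. Deciding whether a bipartite graph $G$ has a Hamiltonian cycle is NP-complete ([10], problem [GT37]). We may assume that $G$ has at least three nodes. Fix one of them, $v_0$.

Replace each node $v\ne v_0$ by a path $T_v$ with two edges, and replace $v_0$ by a path $T_{v_0}$ with three edges. For each edge $uv$ of $G$, join both ends of $T_u$ to both ends of $T_v$. Call the resulting graph $G'$. Let $R=\emptyset$, and let $S$ consist of the edges of the paths $T_v$.

A Hamiltonian cycle of $G$ has even length $\ell$. It gives a cycle of odd length $3\ell+1$ which covers the nodes of $G'$ and contains $S$. This is the support of a vertex as required. In particular, if $P(G')$ is empty, then $G$ is not Hamiltonian, and the reduction can output a fixed negative instance.

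Conversely, let a vertex of $P(G')$ be positive on $S$. Each $T_v$ has at least two edges, so it lies on an odd cycle of the support. Such a cycle alternates between paths $T_v$ and joining edges. The number $\ell$ of paths on it is even, because $G$ is bipartite. Its length is $3\ell+1$ if it contains $T_{v_0}$, and $3\ell$ otherwise. Being odd, it contains $T_{v_0}$. The cycles of the support are disjoint, so a single cycle passes through all the paths. It defines a Hamiltonian cycle of $G$. ∎

One may instead prune only by linear programming, as we do, but take the variables in a prescribed order. The Hadamard simplex (see [19]) shows that this loses the bound of Theorem 1.1.

**Proposition 5.2** *For every $N=2^r$ there is an integral $2$-bounded simplex in standard form, with $N$ vertices and $m=2N$ variables, whose first $N$ variables admit at least $2^{\lfloor r^2/4\rfloor}=N^{\Omega(\log m)}$ feasible integer assignments.*

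**Proof.** Take nonnegative variables $x_a$ followed by nonnegative variables $y_c$, where $a,c\in\mathbb F_2^r$. Impose the equations
$$\sum_cy_c=1,\qquad x_a=\sum_c\big(1+(-1)^{a\cdot c}\big)\,y_c\quad\text{for each } a .$$
This defines a simplex. At its vertices, $y$ is a unit vector and $x\in\{0,2\}^N$.

Let $y$ be uniform on a linear subspace $U\subseteq\mathbb F_2^r$. Then $x_a=2$ for $a\in U^\perp$, and $x_a=1$ otherwise. Different subspaces give different integer vectors $x$, and there are at least $2^{\lfloor r^2/4\rfloor}$ subspaces. ∎

## 6 Concluding remarks

We have shown that, for polytopes whose slacks at the vertices are integers bounded by a constant, backtracking lists the vertices in polynomial space with an exponent of only $O(\log\log m)$. The algorithm needs nothing beyond linear programming. It succeeds although the restricted vertex problem is NP-complete for this class, because it tolerates dead ends and their number can be bounded in terms of the output.

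The result has two limitations. First, it concerns slacks and not merely coordinates. A half-integral polytope whose inequalities have large slacks is not covered with a small value of $k$. For listing integer points some such restriction is necessary: the projection onto the variables $x$ in Proposition 5.2 lies in $[0,2]^N$, has $N$ vertices, and contains $N^{\Omega(\log N)}$ integer points.

Second, the running time is not polynomial. We do not know whether the factor $\log\log m$ can be removed, even for $k=2$. In that case the number of integer points is no obstacle. If $y$ is an integer point of a $2$-bounded polytope in standard form, the reflection $x\mapsto2y-x$ maps the smallest face containing $y$ onto itself. Hence $y$ is a vertex or the midpoint of two vertices, and there are at most $N^2$ integer points. What remains is to reach them through polynomially many dead ends.
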